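\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{The optimal energy ratio of causal funnel tracking\\ for linear port-Hamiltonian systems with relative degree one}
\author{Claude}
\date{Autonomous unpublished manuscript}
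\maketitle

\begin{abstract}
How much energy must a controller supply to keep the output of a linear port-Hamiltonian system with relative degree one inside a funnel, if it knows reference and funnel only over a finite horizon? We consider bounded Lipschitz data and compare with bounded inputs, chosen in hindsight, that keep a uniform distance from the funnel boundary. Up to an arbitrarily small additional mean power, we prove the following. Without preview, the best worst-case energy ratio is exactly $1/(1-\sigma^2)$, where $\sigma^2$ is the round-trip efficiency of the damped part of the internal dynamics. If $\sigma<1$, a finite-dimensional controller attains this ratio, and the ratio of a funnel MPC scheme tends to one exponentially in the horizon $T$. For every $\sigma$, this scheme wastes a mean power of order at most $T^{-2}$, and in an example no controller achieves a better order. Inputs and states stay bounded, although the internal dynamics may be unstable.
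\end{abstract}

\section{Introduction}

Port-Hamiltonian models describe a physical system by the way it stores, routes and dissipates energy~\cite{SJ}. The product of input and output is the power delivered by the actuator, so its integral is an obvious cost for optimal control~\cite{SPFWM}. Funnel control~\cite{BIR} and funnel model predictive control (MPC)~\cite{BDIW,Den} have a different aim, namely to keep a tracking error below a prescribed time-varying bound.

K\"onitzer, Kirchhoff and Berger~\cite{KKB} asked for a scheme that does both: it should track within a funnel and supply as little energy as possible. They put the supplied power into the stage cost and proved feasibility for linear systems with relative degree one, integrable funnels and references satisfying a trackability condition. They gave no estimate of the energy consumed in closed loop. Recent work on funnel control of passive systems~\cite{GHPR,HR} likewise concerns solvability and boundedness. General performance estimates for time-varying economic MPC~\cite{GP} assume turnpike and continuity properties, which are not at hand for arbitrary funnels and semidefinite dissipation.

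The difficulty is lack of foresight. Where the funnel is wide, the system can be prepared for a narrow passage ahead, but only if that passage is known. We therefore study the smallest factor $\rho(T)$ by which a controller with horizon $T$ must, in the worst case, exceed the energy needed in hindsight. The comparison is with bounded inputs that keep a uniform distance from the funnel boundary, for bounded Lipschitz data, and an arbitrarily small additional mean power is tolerated. For every linear port-Hamiltonian system with relative degree one, we prove
\[
\rho(0)=\frac1{1-\sigma^2}.
\]
Here $\sigma^2$ is the largest fraction of the energy fed into the damped internal dynamics that can be recovered through the port. If $0<\sigma<1$, then $\rho(T)-1$ decays exponentially and no faster, and a funnel MPC scheme has such a decay. Without any condition on the dissipation, the same scheme loses a mean power of order at most $T^{-2}$. This order cannot be improved in general.

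The closest earlier results come from competitive analysis. Sabag, Lale and Hassibi~\cite{SLH} found the optimal competitive ratio of unconstrained linear-quadratic control by reduction to a Nehari problem. There the optimum in hindsight depends linearly on the data, which is not the case in a funnel. For online optimization with strongly convex hitting costs, optimal ratios are known for one-step quadratic switching costs~\cite{GLSW}, and bounds in terms of coefficient norms are known for finite memory~\cite{SLCYW}. Exponentially small losses of predictive control are known for smooth strongly convex costs~\cite{Lin}.

Several of our tools are classical. The number $\sigma$ is the cosine of the Helson--Szeg\H o angle between past and future, and its link to analytic approximation goes back to~\cite{HS}. Comparing a variational inequality with an optimum is familiar from the price of anarchy~\cite{Per}. We treat the lossless modes by the drift-plus-penalty idea~\cite{Nee}. The MPC estimates use the IMS localization formula~\cite{CFKS}, a two-sided comparison in the spirit of~\cite{Pfi}, and exponential weights as in~\cite{CT}.

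\section{Reminder on port-Hamiltonian systems and energy recovery}

Throughout, the plant is
\begin{equation}\label{eq:pH}
\dot x=(J-R)Qx+Bu,\qquad y=B^\top Qx,
\end{equation}
with $J=-J^\top$, $R=R^\top\ge0$, $Q=Q^\top>0$ and $B\in\R^{n\times m}$ of rank $m$. By~\cite[Sec.~II]{KKB}, every system with $Q\ge0$ and relative degree one has the port behaviour of such a plant. The energy supplied up to time $t$ is $E_t(u)=\int_0^tu^\top y\dd s$.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\R,\R^m)$. Signals on $[0,\infty)$ are extended by zero, and $P_t$ is multiplication by $\one_{[0,t]}$. Transfer functions are identified with the operators they induce on $L^2$.

We first separate the lossless internal modes from the damped ones.

\begin{lemma}
There are coordinates $(y,\xi,\zeta)$ in which \eqref{eq:pH} reads
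\begin{equation}\label{eq:nf}
u=M\dot y+Dy+C_1\xi+K_0^\top\zeta,\qquad
\dot\xi=L_1\xi+K_1y,\qquad
\dot\zeta=L_0\zeta+K_0y,
\end{equation}
where $M=M^\top>0$, $L_1$ is Hurwitz, $L_0=-L_0^\top$, and $\ddt\frac12|\xi|^2\le y^\top(Dy+C_1\xi)$.
\end{lemma}
\begin{proof}
Rescaling the internal state in the Byrnes--Isidori form of~\cite[Sec.~II]{KKB} gives $u=M\dot y+Dy+C\eta$ and $\dot\eta=L\eta+Ky$, with $M=(B^\top QB)^{-1}$ and Hamiltonian $\frac12y^\top My+\frac12|\eta|^2$. Passivity means
\begin{equation}\label{eq:pass}
\eta^\top(L\eta+Ky)\le y^\top(Dy+C\eta)\quad\text{for all }y,\eta.
\end{equation}
In particular $L+L^\top\le0$. If $Lv=i\omega v$ with $\omega\in\R$, then $v^*(L+L^\top)v=0$, so $L^\top v=-Lv$. The real and imaginary parts of these eigenvectors thus span a subspace that reduces $L$ and on which $L$ is skew-symmetric. On its orthogonal complement $L$ is Hurwitz. Split $\eta=(\xi,\zeta)$ and $C=[C_1,C_0]$ accordingly. For $\xi=0$, \eqref{eq:pass} is affine in $\zeta$, which forces $C_0=K_0^\top$. For $\zeta=0$ it is the asserted inequality.
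\end{proof}

If $K_0\ne0$, a bounded output can drive $\zeta$ to infinity. This is the instability pointed out in~\cite{KKB}. The losses are described by
\[
Z(s)=D+C_1(sI-L_1)^{-1}K_1,\qquad \Phi(\omega)=\tfrac12\big(Z(i\omega)+Z(i\omega)^*\big)\ge0 .
\]
As an operator, $\Phi y=\Phi(\infty)y+k*y$, where $k(t)=k(-t)^\top=\frac12C_1e^{L_1t}K_1$ for $t>0$. Put
\[
q(y,v)=\langle\Phi y,v\rangle,\qquad q(y)=q(y,y)=\langle Zy,y\rangle,\qquad k_2=\int_\R s^2|k(s)|\dd s .
\]
Multiplying the first equation in \eqref{eq:nf} by $y^\top$ and integrating gives
\begin{equation}\label{eq:energy}
E_t(u)=q(P_ty)+\Big[\tfrac12y^\top My+\tfrac12|\zeta|^2\Big]_0^t+\int_0^ty(s)^\top C_1e^{L_1s}\xi(0)\dd s .
\end{equation}

\begin{definition}
For $T\ge0$, let $\sigma_T\in[0,1]$ be the smallest number such that
\begin{equation}\label{eq:sigma}
q(y_-,y_+)^2\le\sigma_T^2\,q(y_-)\,q(y_+)
\end{equation}
for all $y_-\in L^2$ supported in $(-\infty,0]$ and $y_+\in L^2$ supported in $[T,\infty)$. We write $\sigma=\sigma_0$ and call $\sigma^2$ the \emph{round-trip efficiency} of $Z$.
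\end{definition}

By scaling $y_+$, condition \eqref{eq:sigma} is equivalent to
\begin{equation}\label{eq:eff}
q(y_-)-q(y_-+y_+)\le\sigma_T^2\,q(y_-)\quad\text{for all such }y_\pm .
\end{equation}
Here $q(y_-)$ is the energy fed into $Z$ before time $0$, and the left-hand side is the energy recovered after time $T$. For a minimal realization of a nonconstant $Z$, the available storage and the required supply are the smallest and the largest quadratic storage function~\cite{Wil}. If $X_-$ and $X_+$ are their matrices, then fixing the state at time $0$ in \eqref{eq:eff} gives $\sigma^2=\lambda_{\max}(X_+^{-1}X_-)$.

\begin{lemma}\label{lem:ker}
We have $\sigma<1$ if, and only if, $\ker\Phi(\omega)$ is the same for all $\omega\in\R\cup\{\infty\}$.
\end{lemma}
\begin{proof}
Suppose the kernel is constant, and let $\Pi$ project onto its orthogonal complement. By compactness, $C^{-1}\|\Pi y\|^2\le q(y)\le C\|\Pi y\|^2$ for some $C\ge1$. Thus $q(y_-+y_+)\ge C^{-2}q(y_-)$, and $\sigma<1$ by \eqref{eq:eff}.

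Conversely, let $\sigma<1$. Then $q(y_-+y_+)\ge(1-\sigma^2)q(y_\pm)$. By shift invariance, $q(\one_{[0,1]}y)\le(1-\sigma^2)^{-2}q(y)$, and this extends to complex signals. Let $\Phi(\omega_0)v=0$. It suffices to show that the bounded nonnegative rational function $\varphi=v^*\Phi v$ vanishes identically.

If $\omega_0\in\R$, then $\varphi(\omega)\le C(\omega-\omega_0)^2$. Take $\chi\in C_c^\infty(\R)$ with $\chi=1$ on $[0,1]$, and $y_j(t)=\chi(t/j)e^{i\omega_0t}v$. Then $q(y_j)\le C\|\dot\chi\|^2/j$. Hence $q(\one_{[0,1]}e^{i\omega_0\cdot}v)=0$, and so $\varphi=0$.

If $\omega_0=\infty$, then $\varphi=O(\omega^{-2})$ is integrable. For $y_j=j(\one_{[0,1/j]}-\one_{[-1/j,0]})v$, dominated convergence in the frequency domain gives $q(y_j)\to0$ and $q(\one_{[0,1]}y_j)\to\frac1{2\pi}\int\varphi$. Again $\varphi=0$.
\end{proof}

\begin{example}\label{ex:two}
For the mass-spring-damper system of~\cite{KKB}, $Z$ is constant and $\sigma=0$. Now let $b\in[0,1)$. Take a unit mass with velocity $y$, a unit spring and friction $b^2$, and attach a mass $1-b^2$ with velocity $v$ through a damper of strength $1-b^2$:
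\begin{equation}\label{eq:two}
u=\dot y+\zeta+b^2y+(1-b^2)(y-v),\qquad \dot v=y-v,\qquad\dot\zeta=y .
\end{equation}
Then $Z(s)=(s+b^2)/(s+1)$ and $\Phi(\omega)=(\omega^2+b^2)/(\omega^2+1)$. The function $\frac12Xv^2$ is a storage function for $Z$ exactly when $(1-b^2+X)^2\le4X$. Hence $X_\pm=(1\pm b)^2$ and $\sigma=(1-b)/(1+b)$.
\end{example}

\section{Problem formulation}

A \emph{task} consists of an initial state $x_0$, a reference $\yr\in W^{1,\infty}([0,\infty),\R^m)$ and a positive radius $\psi\in W^{1,\infty}([0,\infty),\R)$. The error $e=y-\yr$ has to satisfy $|e(t)|<\psi(t)$ for all $t\ge0$. The \emph{amplitude} of the task is $Y=\sup_t(|\yr(t)|+\psi(t))$.

\begin{definition}
Let $\Theta\ge1$. A \emph{benchmark} is an input $\bar u$ with $\|\bar u\|_\infty\le\Theta$ whose output $\bar y$, starting from $x_0$, satisfies $|\bar y-\yr|\le\psi-1/\Theta$ on $[0,\infty)$. A \emph{$\Theta$-task} is a task that has a benchmark and satisfies $|x_0|\le\Theta$, $Y\le\Theta$ and $|\dot y_{\mathrm{ref}}|+|\dot\psi|\le\Theta$ almost everywhere.

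A \emph{controller with horizon $T\ge0$} assigns to each $\Theta$-task an input $u\in L^\infty_{\mathrm{loc}}$ with $|e|<\psi$, in such a way that, for every $t$, $u|_{[0,t]}$ depends only on $x_0$ and $(\yr,\psi)|_{[0,t+T]}$.
\end{definition}

Thus every task that can be solved with a bounded input and a uniform margin is a $\Theta$-task for large $\Theta$. The reference itself need not be trackable with bounded input. A controller knows the plant and $\Theta$, but it is not given a benchmark. It may be nonlinear and have unlimited memory. In particular, every deterministic MPC scheme with prediction horizon $T$ that solves these tasks is included.

\begin{definition}\label{def:rho}
A ratio $\rho\ge1$ is \emph{achievable with horizon $T$} if, for all $\Theta\ge1$ and $\varepsilon>0$, there are a controller with horizon $T$ and a constant $c$ such that
\begin{equation}\label{eq:ratio}
\|u\|_\infty+\|x\|_\infty\le c,\qquad E_t(u)\le\rho\,E_t(\bar u)+\varepsilon t+c
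\end{equation}
for all $\Theta$-tasks, all their benchmarks $\bar u$ and all $t\ge0$. The infimum of the achievable ratios is denoted by $\rho(T)\in[1,\infty]$.
\end{definition}

\begin{remark}
The input bound $c$ may exceed $\Theta$ and may depend on $\varepsilon$. Also, $\Theta$-tasks have $\inf\psi>0$, so they do not include the integrable funnels of~\cite{KKB}. For those the question is trivial. Any two outputs in the funnel differ by an $L^1$ function, so by \eqref{eq:energy} all bounded trajectories in it consume the same energy up to a bounded term.
\end{remark}

\section{Funnel controllers and energy supply costs}

We give one controller without preview and one MPC scheme. Fix $\Theta$ and set $\mu=1/(2\Theta)$ and $h=\mu/(2\Theta)$. Both controllers generate a \emph{plan} $z(t)$ in the ball
\[
F(t)=\{v\in\R^m:\ |v-\yr(t)|\le\psi(t)-\mu\}
\]
and apply the state feedback
\begin{equation}\label{eq:fb}
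u=h^{-1}M(z-y)+Dy+C_1\xi+K_0^\top\zeta,\qquad\text{so that}\quad h\dot y=z-y .
\end{equation}
The lossless modes enter the planning only through a \emph{price} $p$ with a small weight $\lambda\in(0,1]$:
\begin{equation}\label{eq:price}
p(t)=\lambda K_0^\top e^{L_0T}w(t-T),\qquad \dot w=L_0w+K_0z,\qquad w|_{(-\infty,0]}=0 .
\end{equation}
Because of the delay, the price is known over the whole horizon. Put $\Phi_\lambda=\Phi+\lambda I$, and let $q_\lambda$ be the corresponding form.

The gradient of $\frac12q_\lambda$ at $z$ is $\Phi_\lambda z$, which depends on the future of $z$. The first controller replaces it by a causal approximation. We write $RH^\infty$ for the proper stable real rational matrices.

\begin{lemma}\label{lem:nehari}
Let $\sigma<1$. There is $A\in RH^\infty$ with $A(\infty)+A(\infty)^\top>0$ and
\begin{equation}\label{eq:A}
|\langle(A-\Phi_\lambda)y,v\rangle|\le\sigma\,q_\lambda(y)^{1/2}q_\lambda(v)^{1/2}\qquad\text{for all }y,v\in L^2 .
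\end{equation}
\end{lemma}
\begin{proof}
Since $\Phi_\lambda$ is rational and positive definite on $\R\cup\{\infty\}$, it has spectral factorizations $\Phi_\lambda=W^*W=VV^*$ with $W^{\pm1},V^{\pm1}\in RH^\infty$, see~\cite[Ch.~13]{ZDG}. Put $U=V^{-1}\Phi_\lambda W^{-1}$. Nehari's theorem in its rational form~\cite{Glo},~\cite[Ch.~8]{ZDG} states that some $X\in RH^\infty$ satisfies
\[
\|U-X\|_\infty=\sup|\langle Ua_+,a_-\rangle|,
\]
where $a_+$ and $a_-$ range over the unit vectors of $L^2$ supported in $[0,\infty)$ and $(-\infty,0]$, respectively. The signals $y_+=W^{-1}a_+$ and $y_-=(V^*)^{-1}a_-$ are supported in the same half-lines, and $q_\lambda(y_\pm)=1$. Moreover $\langle Ua_+,a_-\rangle=q_\lambda(y_+,y_-)=q(y_+,y_-)$. Hence $\|U-X\|_\infty\le\sigma$.

For $A=VXW$ we get $\langle(A-\Phi_\lambda)y,v\rangle=\langle(X-U)Wy,V^*v\rangle$, which proves \eqref{eq:A}. The same identity at $\omega=\infty$ gives $v^\top A(\infty)v\ge(1-\sigma)v^\top\Phi_\lambda(\infty)v$ for $v\in\R^m$.
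\end{proof}

\begin{algorithm}[Funnel control without preview]\label{alg:causal}~\\
\textbf{Given:} System \eqref{eq:pH} with $\sigma<1$, and a $\Theta$-task.\\
\textbf{Set:} $T=0$, a weight $\lambda\in(0,1]$, and $A$ from Lemma~\ref{lem:nehari}, started at rest.\\
\textbf{Steps:} At each time $t$ choose $z(t)\in F(t)$ such that, with $g=Az$,
\begin{equation}\label{eq:VI}
\big(g(t)+p(t)\big)^\top\big(z(t)-v\big)\le0\qquad\text{for all }v\in F(t),
\end{equation}
and apply \eqref{eq:fb}.
\end{algorithm}

For the MPC scheme, suppose that $z$ has been fixed on $[0,a)$. For $a\le a'$, let $\cF(a,a')$ be the set of $v\in L^2$ with $v=z$ on $[0,a)$, $v(t)\in F(t)$ on $[a,a']$, and $v=0$ elsewhere. For such $v$ put
\[
\cJ(v)=q_\lambda(v)+2\int p^\top v\dd t=\int_0^{a'}\big(v^\top Zv+\lambda|v|^2+2p^\top v\big)\dd t .
\]
The integral over $[0,a)$ is a constant. Minimizing $\cJ$ is therefore an optimal control problem on $[a,a']$, whose stage cost is the power supplied to $Z$ plus two terms weighted by $\lambda$.

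\begin{algorithm}[Funnel MPC]\label{alg:mpc}~\\
\textbf{Given:} System \eqref{eq:pH} and a $\Theta$-task.\\
\textbf{Set:} a time shift $\delta>0$, a horizon $T>\delta$, a weight $\lambda\in(0,1]$, and $t_j=j\delta$.\\
\textbf{Steps:} For $j=0,1,2,\dots$
\begin{enumerate}
\item Compute the minimizer $z^j$ of $\cJ$ over $\cF(t_j,t_j+T)$.
\item On $[t_j,t_{j+1})$, put $z=z^j$ and $g=\Phi_\lambda z^j$, and apply \eqref{eq:fb}.
\end{enumerate}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg:mpc} differs from the scheme in~\cite{KKB}. The funnel is a constraint on the plan, the losslessly stored energy is replaced by the price term, and no input bound is imposed in the optimization. Our upper bounds concern Algorithms~\ref{alg:causal} and~\ref{alg:mpc}, while the lower bounds hold for all controllers.
\end{remark}

\section{Feasibility and energy estimates}

From now on, $c_*$ denotes constants depending only on the plant, $\Theta$ and $T$, whereas $c$ may also depend on $\lambda$ and $\delta$. Their values may change from line to line. Since $\Phi$ is bounded on $L^\infty$, signals $v_1,v_2\in L^2$ bounded by $\Theta$ satisfy
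\begin{equation}\label{eq:L1}
|q(v_1)-q(v_2)|+|q_\lambda(v_1)-q_\lambda(v_2)|\le c\,\|v_1-v_2\|_{L^1}.
\end{equation}
The first lemma establishes feasibility and reduces the energy estimate to an inequality for the plan.

\begin{lemma}\label{lem:feas}
For every $\Theta$-task, both algorithms are well defined on $[0,\infty)$. The closed loop satisfies $|e|\le\psi-\mu/2$ and $\|u\|_\infty+\|x\|_\infty+\|p\|_\infty\le c$. If $\bar u$ is a benchmark and, for some $\rho\ge1$ and $\beta\ge0$,
\begin{equation}\label{eq:plan}
\rho^{-1}q_\lambda(P_tz)+2\int_0^tp^\top(z-\bar y)\dd s\le q_\lambda(P_t\bar y)+\beta t+c,
\end{equation}
then $E_t(u)\le\rho\big(E_t(\bar u)+(\beta+c_*\lambda)t+c\big)$.
\end{lemma}
\begin{proof}
\emph{Existence.} In Algorithm~\ref{alg:causal} we have $g+p=A(\infty)z+b$, where $b$ is a linear function of $w$ and of the state of $A$. Let $\Pi_{F(t)}$ be the nearest-point projection onto $F(t)$. Then \eqref{eq:VI} is equivalent to $z=\Pi_{F(t)}\big(z-\tau(A(\infty)z+b)\big)$, and the right-hand side is a contraction in $z$ for small $\tau>0$. The fixed point is globally Lipschitz in $b$ and continuous in $t$. So the differential equations for $w$ and the state of $A$ have a unique global solution.

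In Algorithm~\ref{alg:mpc}, a continuous strongly convex functional is minimized over a nonempty closed convex set, so $z^j$ exists and is unique. As the constraint is pointwise, optimality gives
\begin{equation}\label{eq:VIj}
\big((\Phi_\lambda z^j)(t)+p(t)\big)^\top\big(z^j(t)-v\big)\le0\quad\text{for a.e. }t\in[t_j,t_j+T]\text{ and all }v\in F(t).
\end{equation}
Thus both algorithms satisfy \eqref{eq:VI} almost everywhere. All plans are bounded by $\Theta$, so $\|g\|_\infty\le c$.

\emph{The funnel.} From $h\dot e=-e+(z-\yr)-h\dot y_{\mathrm{ref}}$ we obtain, almost everywhere,
\[
h\,\ddt(|e|-\psi)\le-(|e|-\psi)-\mu+h\Theta=-(|e|-\psi)-\mu/2 .
\]
Since a benchmark exists, $|e(0)|\le\psi(0)-2\mu$. Hence $|e|\le\psi-\mu/2$.

\emph{The lossless modes.} As $L_0$ is skew-symmetric, $K_0^\top e^{L_0\tau}a$ vanishes for all $\tau\in[0,1]$ only if $a$ is orthogonal to the reachable subspace of $(L_0,K_0)$. On this subspace, $a\mapsto\max_{s\in[0,1]}|\int_0^sK_0^\top e^{L_0\tau}a\dd\tau|$ is therefore a norm. A solution of $\dot a=L_0a+K_0v$ with $a(0)=0$ and $|v|\le2\Theta$ stays in the subspace, and $|a(t+\tau)-e^{L_0\tau}a(t)|\le2\Theta|K_0|\tau$. Consequently
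\begin{equation}\label{eq:obs}
|a(t)|\le c_*\Big(1+\max_{s\in[0,1]}\Big|\int_t^{t+s}K_0^\top a\dd\tau\Big|\Big).
\end{equation}
Let $\bar w$ be the solution for $v=\bar y$. By \eqref{eq:nf},
\[
K_0^\top\bar w=\bar u-M\dot{\bar y}-D\bar y-C_1\bar\xi-K_0^\top e^{L_0t}\zeta(0).
\]
The integrals of the right-hand side over intervals of length at most one are bounded by $c_*$. So \eqref{eq:obs} gives $\|\bar w\|_\infty\le c_*$.

Now take $a=w-\bar w$. By \eqref{eq:price}, $\|p/\lambda-K_0^\top a\|_\infty\le c_*$. Also $\ddt\frac12|a|^2=(K_0^\top a)^\top(z-\bar y)$. Integration yields
\begin{equation}\label{eq:pint}
\int_0^tp^\top(z-\bar y)\dd s\ge\tfrac\lambda2|a(t)|^2-c_*\lambda t\ge-c_*\lambda t .
\end{equation}
The ball of radius $\mu$ about $\bar y(t)$ lies in $F(t)$. We may thus test \eqref{eq:VI} with $v=\bar y-\mu K_0^\top a/|K_0^\top a|$, or with $v=\bar y$ where $K_0^\top a=0$. This gives $\ddt\frac12|a|^2\le-\mu|K_0^\top a|+c$. Together with \eqref{eq:obs},
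\[
|a(t+1)|^2\le|a(t)|^2-2\mu|a(t)|/c_*+c .
\]
So $|a(t+1)|\le|a(t)|$ whenever $|a(t)|$ exceeds a fixed constant. Since $|a|$ has Lipschitz constant at most $2\Theta|K_0|$, the functions $a$, $w$ and $p$ are bounded by $c$.

\emph{The plant.} Let $f_h(t)=h^{-1}e^{-t/h}$ for $t\ge0$. By \eqref{eq:fb}, $y=f_h*z+e^{-t/h}y(0)$. Therefore
\[
\zeta(t)=(f_h*w)(t)+e^{L_0t}\zeta(0)+\int_0^te^{L_0(t-s)}K_0e^{-s/h}y(0)\dd s
\]
is bounded by $c$. So are $y$, $\xi$ and, by \eqref{eq:fb}, $u$. Furthermore $\|P_ty-f_h*P_tz\|_{L^1}\le2h\Theta$, and $q(f_h*P_tz)\le q(P_tz)$ because $|1+ih\omega|\ge1$. Now \eqref{eq:energy} and \eqref{eq:L1} give
\[
E_t(u)\le q_\lambda(P_tz)+c,\qquad q_\lambda(P_t\bar y)\le E_t(\bar u)+\lambda\Theta^2t+c .
\]
Combining these inequalities with \eqref{eq:plan} and \eqref{eq:pint} finishes the proof.
\end{proof}

Next we show that a relative error $\gamma$ in the gradient costs at most the factor $1/(1-\gamma^2)$.

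\begin{lemma}\label{lem:grad}
Let $z,v,g,p\in L^2$ and $\gamma\ge0$ satisfy
\[
\langle g+p,z-v\rangle\le0,\qquad |\langle g-\Phi_\lambda z,z-v\rangle|\le\gamma\,q_\lambda(z)^{1/2}q_\lambda(z-v)^{1/2}.
\]
Then $(1-\gamma^2)q_\lambda(z)+2\langle p,z-v\rangle\le q_\lambda(v)$.
\end{lemma}
\begin{proof}
We have
\begin{align*}
q_\lambda(z)-q_\lambda(v)+q_\lambda(z-v)+2\langle p,z-v\rangle&=2\langle\Phi_\lambda z+p,z-v\rangle\\
&\le2\langle\Phi_\lambda z-g,z-v\rangle\le\gamma^2q_\lambda(z)+q_\lambda(z-v).\qedhere
\end{align*}
\end{proof}

The next estimate needs no condition on $\sigma$. Optimal plans for two different horizons may then be far apart. Instead of comparing them, we let them exchange their tails slowly.

\begin{lemma}\label{lem:poly}
Algorithm~\ref{alg:mpc} satisfies \eqref{eq:plan} with $\rho=1$ and $\beta=\pi^2k_2Y^2/\big(\delta(T-\delta)\big)$.
\end{lemma}
\begin{proof}
Fix $t$, and let $N$ be the first index with $t_N+T>t$. Then $t_N\le t$. For $j\le N$, let $v^j$ minimize $\cJ$ over $\cF(t_j,t)$.

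Let $j<N$. Let $\theta$ equal $0$ up to $t_{j+1}$, equal $\pi$ from $t_j+T$ on, and be affine in between. Put
\[
a=\tfrac12(z^j+v^j),\qquad d=\tfrac12(z^j-v^j),\qquad v_\pm=a\pm d\cos\theta .
\]
Then $|d|\le Y$, and both $v_\pm$ are pointwise convex combinations of $z^j$ and $v^j$. The signal $v_+$ equals $z^j$ before $t_{j+1}$ and $v^j$ after $t_j+T$, and for $v_-$ the roles are reversed. Hence $v_+\in\cF(t_{j+1},t)$ and $v_-\in\cF(t_j,t_j+T)$. By optimality and the parallelogram law,
\begin{align*}
\cJ(v^{j+1})+\cJ(z^j)&\le\cJ(v_+)+\cJ(v_-)=2\cJ(a)+2q_\lambda(d\cos\theta),\\
\cJ(v^j)+\cJ(z^j)&=2\cJ(a)+2q_\lambda(d).
\end{align*}
Subtract, and add $2q_\lambda(d\sin\theta)\ge0$ on the right. The terms with $\Phi_\lambda(\infty)$ cancel, so
\begin{align*}
\cJ(v^{j+1})-\cJ(v^j)&\le2\iint\big(\cos(\theta(\tau+s)-\theta(\tau))-1\big)\,d(\tau+s)^\top k(s)\,d(\tau)\dd\tau\dd s\\
&\le Y^2\int|k(s)|\,\|\theta(\cdot+s)-\theta\|^2\dd s\ \le\ Y^2k_2\|\dot\theta\|^2=\frac{\pi^2k_2Y^2}{T-\delta}.
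\end{align*}
Since $N\le t/\delta$ and $P_t\bar y\in\cF(0,t)$, summation gives $\cJ(v^N)\le\cJ(P_t\bar y)+\beta t$. Finally, $P_tz$ and $v^N$ differ only on $[t_N,t]$, which is shorter than $T$. By \eqref{eq:L1} and the bound on $p$, we get $\cJ(P_tz)\le\cJ(v^N)+c$.
\end{proof}

For $\sigma<1$ the loss is exponentially small, and it is so relative to the energy of the benchmark.

\begin{lemma}\label{lem:exp}
Let $\sigma<1$. There are $C,\kappa,T_0>0$, depending only on the plant, such that for $T=2\delta\ge T_0$ Algorithm~\ref{alg:mpc} satisfies \eqref{eq:plan} with $\rho=1+Ce^{-\kappa T}$ and $\beta=0$.
\end{lemma}
\begin{proof}
In this proof, $C$ denotes constants depending only on the plant.

\emph{Two reductions.} Fix $t$. Keep the function $p$, replace $F(s)$ by $\{0\}$ for $s>t$, and repeat the successive minimizations. The new plan differs from $P_tz$ only within $[t-T,t]$. By \eqref{eq:L1} and the bound on $p$, it suffices to prove \eqref{eq:plan} for the new plan. We denote the new quantities again by $z$, $z^j$ and $g$.

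Let $\Lambda=\Phi_\lambda(\infty)^{1/2}$. Multiply plans, $\bar y$ and the sets $F(s)$ by $\Lambda$, multiply $p$ and $g$ by $\Lambda^{-1}$, and replace $\Phi_\lambda$ by $\Lambda^{-1}\Phi_\lambda\Lambda^{-1}$. This preserves $\cJ$, \eqref{eq:plan} and \eqref{eq:VIj}. By Lemma~\ref{lem:ker}, the original data satisfy $\Phi(\omega)\ge\phi\,\Phi(\infty)$ for some $\phi\in(0,1]$, and $k=\Pi k\Pi$, where $\Pi$ projects onto the range of $\Phi(\infty)$. Also $|\Lambda^{-1}\Pi|\le C$. We may therefore assume
\[
\Phi_\lambda=I+k*{}\ \ge\ \phi I,\qquad |k(s)|\le Ce^{-\alpha|s|},
\]
with $\phi,\alpha>0$ independent of $\lambda$.

\emph{A weighted estimate.} Choose $\kappa>0$, independently of $\lambda$, with $\int|k(s)|(e^{\kappa|s|}-1)\dd s\le\phi/2$. For a compact interval $\mathcal I$, let $\chi=e^{-\kappa\operatorname{dist}(\cdot,\mathcal I)}$. By Young's inequality, $\chi\Phi_\lambda\chi^{-1}-\Phi_\lambda$ has norm at most $\phi/2$. So every $d\in L^2$ satisfies
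\[
\tfrac\phi2\|\chi d\|^2\le\langle\chi\Phi_\lambda d,\chi d\rangle,\qquad\|\chi\Phi_\lambda d\|\le C\|\chi d\| .
\]
If $d^\top\Phi_\lambda d\le0$ almost everywhere on a set $\Omega$, it follows that
\begin{equation}\label{eq:CT}
\|\chi d\|+\|\chi\Phi_\lambda d\|\le C\,\|\one_{\R\setminus\Omega}\,\chi d\| .
\end{equation}

\emph{Comparison with hindsight.} Let $z^*$ minimize $\cJ$ over $\cF(0,t)$. It satisfies the analogue of \eqref{eq:VIj} on all of $[0,\infty)$. Adding the two variational inequalities shows that \eqref{eq:CT} applies to $d=z^j-z^*$ and $\Omega=[t_j,t_{j+2}]$. Note that $d=z-z^*$ before $t_{j+1}$ and $d=-z^*$ after $t_{j+2}$. Put
\[
a_j=\|\one_{(-\infty,t_j)}e^{-\kappa|\cdot-t_j|}(z-z^*)\|,\qquad b_j=\|\one_{(t_j,\infty)}e^{-\kappa|\cdot-t_j|}z^*\| .
\]
Then $a_0=0$, and $\sum_jb_j^2\le2\|z^*\|^2$ for large $\delta$. With $\mathcal I=\{t_{j+1}\}$, \eqref{eq:CT} gives $a_{j+1}\le Ce^{-\kappa\delta}(a_j+b_{j+2})$. Once this factor is at most $\frac12$, we obtain $(\sum_ja_j^2)^{1/2}\le Ce^{-\kappa\delta}\|z^*\|$. With $\mathcal I=[t_j,t_{j+1}]$, \eqref{eq:CT} gives
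\[
\|z-z^*\|_{L^2(\mathcal I)}+\|g-\Phi_\lambda z^*\|_{L^2(\mathcal I)}\le C(a_j+e^{-\kappa\delta}b_{j+2}).
\]
Summing squares over $j$,
\[
\|z-z^*\|+\|P_t(g-\Phi_\lambda z^*)\|\le Ce^{-\kappa\delta}\|z^*\| .
\]
For large $\delta$ this implies $\|z^*\|\le2\|z\|$, and hence $\|P_t(g-\Phi_\lambda z)\|\le Ce^{-\kappa\delta}\|z\|$. Since $\Phi_\lambda\ge\phi I$, Lemma~\ref{lem:grad} applies to $z$, $P_t\bar y$, $P_tg$ and $P_tp$ with $\gamma^2=Ce^{-\kappa T}$. For large $T$ we have $\gamma^2\le\frac12$, and \eqref{eq:plan} follows with $\rho=1+2\gamma^2$.
\end{proof}

\section{Lower bounds and optimality}

For the lower bounds we use a train of pulses. The benchmark performs $\pm f$, whereas the reference shows only the later part $\pm r$ of each pulse. The controller thus learns the sign too late.

\begin{lemma}\label{lem:lower}
Let $T\ge0$ and $S>0$. Let $f,r:\R\to\R^m$ be Lipschitz functions supported in $[-S,S]$, with $|r|+|f-r|\le1$, $r=0$ on $(-\infty,T]$, and
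\begin{equation}\label{eq:neutral}
\int e^{-L_0s}K_0f(s)\dd s=0 .
\end{equation}
For $\ell\ge2S$ put
\[
q_0=\inf\{q(d):\ d=0\text{ on }(-\infty,0),\ |d-r|\le|f-r|\},\qquad\Delta=2\int_{\ell-2S}^\infty s|k(s)|\dd s .
\]
For each $\nu\in(0,1]$ there is $\Theta$ with the following property. For every controller with horizon $T$, there are a $\Theta$-task with $Y\le2$ and a benchmark such that, at all times $t=N\ell$ with $N\in\mathbb N$,
\begin{equation}\label{eq:lower}
E_t(u)\ge N(q_0-\Delta)-3\nu\|\Phi\|_\infty t,\qquad E_t(\bar u)\le N(q(f)+\Delta).
\end{equation}
In particular, $q_0\le\rho\,q(f)$ for every ratio $\rho$ achievable with horizon $T$.
\end{lemma}
\begin{proof}
Let $x_0=0$ and $\tau_j=(j-\frac12)\ell$ for $j\ge1$. For signs $s_j\in\{\pm1\}$ define
\[
\yr=\sum_js_jr(\cdot-\tau_j),\qquad\psi=\nu+\sum_j|f-r|(\cdot-\tau_j),\qquad\bar y=\sum_js_jf(\cdot-\tau_j).
\]
Then $|\bar y-\yr|=\psi-\nu$. By \eqref{eq:neutral}, the lossless state driven by $\bar y$ returns to zero after each pulse. So the input $\bar u$ given by \eqref{eq:nf} is bounded uniformly in the signs, and one $\Theta$ serves for all these tasks.

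Let $y$ be the output under the controller, and let $\hat y(t)$ be the projection of $y(t)$ onto the closed ball with centre $\yr(t)$ and radius $\psi(t)-\nu$. Then $|y-\hat y|\le\nu$ and $|\hat y|\le1$. Moreover $\hat y=\sum_jy_j(\cdot-\tau_j)$, where $|y_j-s_jr|\le|f-r|$.

The data on $[0,\tau_j+T]$ depend only on $s_1,\dots,s_{j-1}$. Hence so do $y_1,\dots,y_{j-1}$ and the restriction of $y_j$ to $(-\infty,0]$. Suppose these signs have been chosen, and let $y_j^\pm$ be the pulses that result from $s_j=\pm1$. Then $d=\frac12(y_j^+-y_j^-)$ is admissible in the definition of $q_0$, so
\[
q(y_j^+)+q(y_j^-)\ge2q(d)\ge2q_0 .
\]
We can therefore choose the signs inductively such that $q(y_j)\ge q_0$ for all $j$.

A pulse and the sum of its predecessors are bounded by one and separated by a gap of length at least $\ell-2S$. Their cross term $2q(\cdot,\cdot)$ is thus at most $\Delta$ in modulus. At $t=N\ell$ we get $q(P_t\hat y)\ge N(q_0-\Delta)$ and $q(P_t\bar y)\le N(q(f)+\Delta)$. Also $|q(P_ty)-q(P_t\hat y)|\le3\nu\|\Phi\|_\infty t$. By \eqref{eq:energy}, $E_t(u)\ge q(P_ty)$ and $E_t(\bar u)=q(P_t\bar y)$. This proves \eqref{eq:lower}.

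If $\rho$ is achievable, insert \eqref{eq:lower} into \eqref{eq:ratio} and let $N\to\infty$. This gives $q_0-\Delta-3\nu\|\Phi\|_\infty\ell\le\rho(q(f)+\Delta)+\varepsilon\ell$. Now let $\varepsilon,\nu\to0$ and then $\ell\to\infty$.
\end{proof}

We arrive at the main result. We use the convention $1/0=\infty$.

\begin{theorem}\label{thm:main}
For every system \eqref{eq:pH}, with $\rho(T)$ as in Definition~\ref{def:rho}, the following holds.
\begin{enumerate}
\item[(i)] The optimal ratio without preview is
\[
\rho(0)=\frac1{1-\sigma^2}.
\]
If $\sigma<1$, it is achieved by Algorithm~\ref{alg:causal} with sufficiently small $\lambda$.
\item[(ii)] For all $T\ge0$ we have $\rho(T)\ge1/(1-\sigma_T^2)$. If $0<\sigma<1$, there are $C,\kappa,\kappa'>0$, depending only on the plant, such that
\[
C^{-1}e^{-\kappa'T}\le\rho(T)-1\le Ce^{-\kappa T}\qquad\text{for all }T\ge0 .
\]
For large $T$, Algorithm~\ref{alg:mpc} with $\delta=T/2$ and sufficiently small $\lambda$ achieves the upper bound.
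\item[(iii)] For any value of $\sigma$, all $0<\delta<T$ and all $\lambda\in(0,1]$, Algorithm~\ref{alg:mpc} is initially and recursively feasible on every $\Theta$-task. It keeps the error in the funnel with bounded input and state. For every benchmark and all $t\ge0$,
\[
E_t(u)\le E_t(\bar u)+\Big(\frac{\pi^2k_2Y^2}{\delta(T-\delta)}+c_*\lambda\Big)t+c,
\]
where $c_*$ is independent of $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (iii) follows from Lemmas~\ref{lem:feas} and~\ref{lem:poly}.

\emph{Upper bounds.} Let $\sigma<1$ and run Algorithm~\ref{alg:causal}. As $A$ is causal, $AP_tz=Az$ on $[0,t]$. So \eqref{eq:VI} gives $\langle AP_tz+P_tp,P_tz-P_t\bar y\rangle\le0$. By \eqref{eq:A}, Lemma~\ref{lem:grad} applies with $\gamma=\sigma$. It yields \eqref{eq:plan} with $\rho=1/(1-\sigma^2)$ and $\beta=0$. By Lemma~\ref{lem:feas}, \eqref{eq:ratio} holds once $\rho c_*\lambda\le\varepsilon$. In the same way, Lemma~\ref{lem:exp} gives the upper bound in (ii) for $T\ge T_0$. For $T<T_0$, use $\rho(T)\le\rho(0)$ and enlarge $C$.

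\emph{Lower bounds.} On an open half-line, the smooth compactly supported functions satisfying \eqref{eq:neutral} are dense in $L^2$. Indeed, let $v$ be orthogonal to all of them. On test functions, $\langle v,\cdot\rangle$ is then a linear combination of the finitely many functionals in \eqref{eq:neutral}. So $v(s)=K_0^\top e^{L_0s}a$ for some vector $a$. This is a trigonometric polynomial, and it is square integrable on a half-line only if it vanishes.

Let $\rho$ be achievable with horizon $T$. Take such functions $y_-$ on $(-\infty,0)$ and $y_+$ on $(T,\infty)$. After a common scaling, Lemma~\ref{lem:lower} applies to $f=y_-+y_+$ and $r=y_+$. The only admissible $d$ is $y_+$, so
\[
q(y_+)\le\rho\,q(y_-+y_+).
\]
By density this holds for all $y_\pm\in L^2$ supported in these half-lines. Replacing $y_-$ by $\tau y_-$ gives
\[
\tau^2q(y_-)+2\tau q(y_-,y_+)+(1-1/\rho)q(y_+)\ge0\qquad\text{for all }\tau\in\R .
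\]
Hence $\sigma_T^2\le1-1/\rho$. This proves $\rho(T)\ge1/(1-\sigma_T^2)$ and completes (i).

Finally let $\sigma>0$, and fix $y_\pm$ supported in $(-\infty,0]$ and $[0,\infty)$ with $q(y_-,y_+)\ne0$. For $s\ge0$, the function $\varphi(s)=q(y_-,y_+(\cdot-s))$ has the form $a_1^\top e^{L_1s}a_2$. Its translates span a nonzero finite-dimensional space, on which the maximum modulus over $[0,1]$ is a norm and translation acts by a matrix exponential. Thus $\max_{[T,T+1]}|\varphi|$ decays at most exponentially. By \eqref{eq:sigma}, so does $\sigma_T$. Since $\rho(T)-1\ge\sigma_T^2$, part (ii) follows.
\end{proof}

\begin{remark}
The weight $\lambda$ serves only to make $\Phi_\lambda$ definite and to bound the lossless modes. If $R>0$, there are no such modes and $\Phi$ is uniformly positive definite. The proofs then work with $\lambda=0$, and the upper bounds in (i) and (ii) hold with $\varepsilon=0$.
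\end{remark}

\section{A worked example}

We return to the two-mass system \eqref{eq:two}. For $0<b<1$, Theorem~\ref{thm:main} and Example~\ref{ex:two} give
\[
\rho(0)=\frac{(1+b)^2}{4b}.
\]
For $b=0.1$, for instance, the worst-case cost of having no preview is a factor of $3.025$.

The optimal controller is explicit. Put $b_\lambda=\sqrt{(b^2+\lambda)/(1+\lambda)}$ and
\[
A(s)=A_\infty\frac{s+b_\lambda}{s+1},\qquad A_\infty=\frac{2(1+\lambda)b_\lambda}{1+b_\lambda}.
\]
Then
\[
1-\frac{A(i\omega)}{\Phi_\lambda(\omega)}=\frac{b_\lambda-1}{b_\lambda+1}\cdot\frac{b_\lambda+i\omega}{b_\lambda-i\omega}
\]
has modulus at most $\sigma$, so \eqref{eq:A} holds. Algorithm~\ref{alg:causal} consists of two first-order filters and a clipping to the interval $F(t)$:
\[
z=\Pi_{F(t)}\big((1-b_\lambda)\hat v-\lambda w/A_\infty\big),\qquad\dot{\hat v}=z-\hat v,\qquad\dot w=z .
\]

For $b=0$ the two masses can move together without loss, and $\sigma=1$. Here $k(s)=-\frac12e^{-|s|}$ and $k_2=2$. On tasks with $Y\le2$, Algorithm~\ref{alg:mpc} with $\delta=T/2$ wastes a mean power of at most $32\pi^2T^{-2}+c_*\lambda$. No controller achieves a better order.

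\begin{proposition}
For \eqref{eq:two} with $b=0$ we have $\rho(T)=\infty$ for all $T\ge0$. For every $T\ge1$ there is $\Theta$ such that every controller with horizon $T$ satisfies
\[
\limsup_{t\to\infty}\frac{E_t(u)-E_t(\bar u)}t\ge10^{-4}\,T^{-2}
\]
for some $\Theta$-task with $Y\le2$ and some benchmark.
\end{proposition}
\begin{proof}
As $\rho(\cdot)$ is nonincreasing, we may assume $T>0$. Let $f_1$ be the trapezoid that equals $1$ on $[2T,3T]$ and falls linearly to zero over a length $aT$ on either side. Put $f=f_1-f_1(\cdot-(2a+1)T)$. Then $\int f=0$, which is \eqref{eq:neutral}. Since $\Phi(\omega)\le\omega^2$,
\[
q(f)\le\|\dot f\|^2=\frac4{aT}.
\]
Let $r=\chi f$, where $\chi$ equals $0$ up to $T$, equals $1$ from $2T$ on, and is affine in between. Lemma~\ref{lem:lower} applies with $S=(3a+4)T$.

An admissible $d$ vanishes before $0$ and equals $1$ on $[2T,3T]$. If $\dot v=d-v$ and $v(0)=0$, then $q(d)=\|\dot v\|^2$ and
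\[
1=\frac1T\int_{2T}^{3T}(v+\dot v)\dd s\le\big(\sqrt{3T}+T^{-1/2}\big)\|\dot v\| .
\]
So $q_0$ has a positive lower bound independent of $a$. Letting $a\to\infty$ shows that no ratio is achievable.

For $T\ge1$ the same bound gives $q_0\ge1/(8T)$. Take $a=64$ and $\ell=400T$. Then $q(f)\le1/(16T)$ and $\Delta=(8T+1)e^{-8T}\le0.004/T$. Hence $(q_0-q(f)-2\Delta)/\ell\ge1.3\cdot10^{-4}\,T^{-2}$, and \eqref{eq:lower} with small $\nu$ proves the claim.
\end{proof}

\section{Conclusion}

For linear port-Hamiltonian systems with relative degree one, and in the sense of Definition~\ref{def:rho}, the energy ratio of funnel tracking without preview is determined by the round-trip efficiency of the damped internal dynamics. The lossless modes, which make the internal dynamics unstable, do not affect it. Funnel MPC approaches the minimal energy supply as the horizon grows, with a loss of order at most $T^{-2}$ in general and an exponentially small loss when $\sigma<1$. The exact value of $\rho(T)$ for $T>0$ remains open, as does the problem in which controller and benchmark must obey the same input bound.

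\end{document}
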